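# Exact Convergence Rates of Accelerated Markov Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how well accelerated stochastic gradient descent can perform, with the best step sizes, when each iteration uses one sample from a Markov chain. Let the objective be convex, the samples $L$-smooth, the gradient noise at most $\sigma$, the diameter of the domain at most $D$, and the mixing time at most $\tau$. Over a broad class of step-size schedules, we show that the best worst-case error after $K$ iterations is, up to absolute constants,

$$
\frac{LD^2}{K^2}+\sigma D\sqrt{\frac{\tau}{K}}+\min\Big\{\sigma D,\ \frac{\tau}{K}\sqrt{L\sigma D^3}\Big\}.
$$

The rate has no logarithmic factor, but its third term has no counterpart under independent sampling. This term can turn a rate of $K^{-2}$ into $K^{-7/4}$, even for a chain that mixes perfectly in two steps. We also find the exact rate for strongly convex objectives with condition number $\kappa$, where the statistical rate sets in only after order $\tau\kappa^{2/3}$ iterations. Finally, in the convex case with bounded mixing time, we show that the loss disappears if every sample is convex.

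## 1 Introduction

With independent samples, Lan's accelerated stochastic approximation method [2] has the optimal error $O(LD^2/K^2+\sigma D/\sqrt K)$ on smooth convex problems. The benefit of acceleration is that $L$ appears only in a term of order $K^{-2}$. Motivated by reinforcement learning, Doan, Nguyen, Pham and Romberg [1] ran the same recursion along a Markov chain and called it accelerated Markov gradient descent (AMGD). They obtained the orders $\log K/\sqrt K$ and $\log K/K$ for convex and strongly convex objectives, and concluded that Markov sampling costs a logarithmic factor. However, their slowly decaying terms contain $LD^2$. Their bounds therefore leave open how much of the acceleration survives.

Later work mostly changes the algorithm. Randomized batches, used for Markov data in [5], are combined with acceleration in [6, 7]. The batched method of [7] has the guarantee $\tilde O(LD^2/K^2+\sigma D\sqrt{\tau/K})$, which matches the lower bounds of [4, 14] up to logarithms. For the single-sample method, the strongest accelerated bound we know of is $\tilde O(LD^2/K^2+\tau^{3/2}\sigma D/\sqrt K)$, stated in [7, Corollary 1]. We will see that it cannot hold in general.

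It is known that Markov data bias constant-step stochastic approximation by an amount proportional to the step size [8, 9, 10], and that periodic data can make momentum resonate [11]. For unaccelerated mirror descent with convex samples, the upper bounds of [12] contain an intermediate regime caused by dependence. These works do not determine what a tuned accelerated method can achieve.

**Main contributions.** We prove matching upper and lower bounds for AMGD in the convex and strongly convex cases (Theorems 1 and 2). To our knowledge, these are the first tight rates for this method. The new term in each rate is forced by one instance that works simultaneously against all unimodal step sizes and essentially all momentum parameters. Thus Markov sampling costs AMGD a polynomial factor even when the mixing time is constant. In the convex case we trace this cost to nonconvexity of the individual samples (Theorem 3), which [1] and [7] allow and which is harmless under independent sampling.

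## 2 Accelerated Markov gradient descent

Let $\mathcal X\subset\mathbb R^d$ be compact and convex, and consider

$$
\min_{x\in\mathcal X} f(x),\qquad f(x)=\mathbb E_\pi[F(x;\xi)].
$$

We write $x^*$ for a minimizer, $f^*=f(x^*)$, $G=\nabla_xF$, and $\Delta(x;\xi)=G(x;\xi)-\nabla f(x)$. Norms are Euclidean. The symbols $C$, $\lesssim$ and $\asymp$ involve absolute constants only.

**Assumption 1.** The chain $\{\xi_k\}_{k\ge0}$ is finite and ergodic, with kernel $P$, stationary law $\pi$ and any initial law. The integer $\tau$ satisfies $\max_\xi\|P^\tau(\xi,\cdot)-\pi\|_{TV}\le 1/4$.

**Assumption 2.** Each $G(\cdot;\xi)$ is $L$-Lipschitz on $\mathbb R^d$, and $f-\frac\mu2\|\cdot\|^2$ is convex for a given $\mu\in[0,L]$.

**Assumption 3.** $\|\Delta(x;\xi)\|\le\sigma$ for all $x\in\mathcal X$ and all $\xi$.

Under Assumption 1, the distance to stationarity after $\ell$ steps is at most $2^{-\lfloor\ell/\tau\rfloor}$ [13, Section 4.5]. Hence every real function $H$ with $\mathbb E_\pi H=0$ satisfies

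$$
\|P^\ell H\|_\infty\le 4\cdot2^{-\ell/\tau}\|H\|_\infty,\qquad \ell\ge0. \tag{1}
$$

The method we study is [1, Algorithm 2].

> **Algorithm 1 (AMGD).** Start from $\bar x_0=x_0\in\mathcal X$. For $k=1,\dots,K$, set
> $$
> \begin{aligned}
> y_k&=(1-\beta_k)\bar x_{k-1}+\beta_kx_{k-1},\\
> x_k&=\arg\min_{x\in\mathcal X}\Big\{\gamma_k\big[\langle G(y_k;\xi_k),x\rangle+\tfrac\mu2\|x-y_k\|^2\big]+\tfrac12\|x-x_{k-1}\|^2\Big\},\\
> \bar x_k&=(1-\alpha_k)\bar x_{k-1}+\alpha_kx_k.
> \end{aligned}
> $$
> Output $\bar x_K$.

In terms of the projection $\Pi_{\mathcal X}$, the second update is

$$
x_k=\Pi_{\mathcal X}\Big(\frac{x_{k-1}-\gamma_k(G(y_k;\xi_k)-\mu y_k)}{1+\mu\gamma_k}\Big). \tag{2}
$$

We call a deterministic schedule **regular** if $\alpha_k\in[1/K,1]$, $\beta_k\in[0,1]$, and $\gamma_1,\dots,\gamma_K\ge0$ is unimodal, that is, nondecreasing up to some index and nonincreasing afterwards. The schedule may depend on $K$ and on all problem constants. This class contains the schedules of [1] for Algorithm 1, those of [2, 7], and warm-up followed by decay. It also contains averaged SGD ($\beta_k=1$) and the moving-average form of the heavy ball method ($\beta_k=0$).

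The **tuned error** on a class of instances is the infimum over regular schedules of the supremum over the class of $\mathbb E f(\bar x_K)-f^*$. The dimension is unrestricted.

The following heuristic explains the results. Take $\alpha_k=\beta_k=2/(k+1)$ and $\gamma_k=hk$. Momentum integrates the noise twice, so the last $\tau$ samples can displace $y_k$ by about $h\tau^2\sigma$. This displacement is correlated with $\xi_k$, and it can bias the gradient by $Lh\tau^2\sigma$. Balancing the resulting error $Lh\tau^2\sigma D$ against the optimization error $D^2/(hK^2)$ gives $\tau\sqrt{L\sigma D^3}/K$. We must show that nothing worse happens, and that no regular schedule avoids this loss.

## 3 Convergence analysis: Convex case

We state two key lemmas for general $\mu\ge0$, since both are used again in Section 4.

Given $A_0\ge0$, $B_0>0$ and weights $0<a_1\le a_2\le\cdots$, put $A_k=A_{k-1}+a_k$, $B_k=B_{k-1}+\mu a_k$, and

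$$
\alpha_k=\frac{a_k}{A_k},\qquad \gamma_k=\frac{a_k}{B_{k-1}},\qquad \beta_k=\frac{\alpha_k}{\alpha_k+(1-\alpha_k)(1+\mu\gamma_k)}. \tag{3}
$$

Define

$$
\Phi_k=A_k(f(\bar x_k)-f^*)+\frac{B_k}2\|x_k-x^*\|^2,\qquad \tilde x_{k-1}=\frac{x_{k-1}+\mu\gamma_ky_k}{1+\mu\gamma_k}.
$$

**Lemma 1.** Let Assumptions 1–3 hold, and let $\omega=1/(8\tau)$. Suppose that the schedule (3) satisfies

$$
L\alpha_k\gamma_k\le\frac1{192\tau^2}\quad(k\ge1),\qquad \alpha_{k-1}\le2\alpha_k,\quad \gamma_{k-1}\le e^\omega\gamma_k\quad(k\ge2). \tag{4}
$$

Then

$$
\mathbb E\Phi_k\le\mathbb E\Phi_{k-1}+Ca_k\Big[\tau\gamma_k\sigma^2+\sigma\big(\tau^2L\alpha_k\gamma_k+2^{-k/\tau}\big)\,\mathbb E\|\tilde x_{k-1}-x^*\|\Big].
$$

*Sketch of proof.* The full proof is in Appendix A.1. The analysis in [1] compares $y_k$ with an earlier iterate, and so pays for all the motion in between. We instead compare runs in which the noise is switched off at consecutive times, in the spirit of the coupling measures of [15]. This charges only for the motion caused by noise. Accelerated methods can amplify perturbations exponentially [16], but under (4) the amplification is slower than the decay in (1). We can then sum over all lags, which avoids a logarithm. ∎

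**Lemma 2.** Let $2\le\tau\le K$ and $m=\lfloor\tau/2\rfloor$. Suppose that $b,R>0$ satisfy

$$
4\mu R\le b\le\min\Big\{\frac\sigma4,\ \frac{m}{1024K}LR,\ \frac{m}{1024K}\sqrt{L\sigma R}\Big\}. \tag{5}
$$

There is an instance satisfying Assumptions 1–3, with a stationary chain, $\operatorname{diam}\mathcal X\le4R$ and $f(x_0)-f^*\le bR$, on which every regular schedule has

$$
\mathbb Ef(\bar x_K)-f^*\ge bR/10.
$$

The chain satisfies $P^\tau(\xi,\cdot)=\pi$ for every $\xi$. When $\tau=3$, a reversible chain can be used instead.

*Sketch of proof.* The full proof is in Appendix A.2. To reduce $f$ substantially, the method must move a coordinate $q$. The noise writes the recent samples into an auxiliary block $u$. Whenever $u$ is sufficiently aligned with the current sample, a mean-zero term cancels the derivative in $q$. This resembles the stabilization of Kapitza's pendulum by vibration [17]. A further coordinate $p$ keeps the derivative in $q$ at zero until the alignment has built up. Large steps thus hold $q$ in place, and small steps cannot move it far. ∎

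**Theorem 1.** Let $L,\sigma,D>0$ and $2\le\tau\le K$. On the instances satisfying Assumptions 1–3 with $\mu=0$ and $\operatorname{diam}\mathcal X\le D$, the tuned error of AMGD is

$$
\asymp\ \frac{LD^2}{K^2}+\sigma D\sqrt{\frac\tau K}+\min\Big\{\sigma D,\ \frac\tau K\sqrt{L\sigma D^3}\Big\}. \tag{6}
$$

The upper bound is attained by $\alpha_k=\beta_k=2/(k+1)$ and $\gamma_k=hk$, with $h$ given in the proof.

**Remark 1.** Put $N_1=\sqrt{LD^2/\varepsilon}$ and $N_2=\sigma^2D^2/\varepsilon^2$. With independent samples, accuracy $\varepsilon$ takes order $N_1+N_2$ iterations. By (6), when $\varepsilon$ is below a small constant times $\sigma D$, Markov samples require order

$$
\tau\big(N_1N_2^{1/4}+N_2\big)
$$

iterations. The costs of smoothness and of noise no longer separate.

**Remark 2.** Take $\tau=2$ and $\sigma=LDK^{-3/2}$. Independent samples give error $O(LD^2K^{-2})$, whereas (6) is of order $LD^2K^{-7/4}$. This is compatible with the bounds stated in [1], but it shows that the cost of Markov sampling is not logarithmic uniformly in the problem constants. It contradicts Corollary 1 in the August 2024 version of [7], whose schedule is regular and whose assumptions our instance satisfies. The proof sketch there applies mixing to a gradient whose query point still depends on the most recent samples.

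**Remark 3.** Lemma 2 needs some restriction on the schedule. For $\tau=2$, setting $\alpha_k=\gamma_k=0$ at all odd steps leaves independent samples in our instance. The third term of (6) is a property of the single-sample method, and is not a lower bound for all algorithms.

*Proof of Theorem 1.* **Upper bound.** In (3) take $a_k=k$, $A_0=0$ and $B_0=1/h$. This gives the stated schedule, which is regular and satisfies $\alpha_k\gamma_k\le2h$. Also $A_K\ge K^2/2$ and $\Phi_0\le D^2/(2h)$.

Suppose first that $\tau^2LD^2/K^2\le\sigma D$, so that the minimum in (6) equals its second entry. Condition (4) holds for $h\le1/(384L\tau^2)$. Summing Lemma 1 and using $\sum_kk2^{-k/\tau}\lesssim\tau^2$, we get

$$
\mathbb Ef(\bar x_K)-f^*\lesssim\frac{D^2}{hK^2}+h\tau\sigma^2K+h\tau^2L\sigma D+\frac{\tau^2\sigma D}{K^2}.
$$

Choose

$$
h=\min\Big\{\frac1{384L\tau^2},\ \frac D{\sigma\sqrt{\tau K^3}},\ \frac D{\tau K\sqrt{L\sigma D}}\Big\}.
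$$

The error is then $\lesssim\tau^2LD^2/K^2+\sigma D\sqrt{\tau/K}+\tau\sqrt{L\sigma D^3}/K$. The last term is the geometric mean of the first term and $\sigma D$, so it dominates the first.

Suppose next that $\tau^2LD^2/K^2>\sigma D$, so that the minimum equals $\sigma D$. Take $h=1/(4L)$. Lemma 3 in the appendix gives $\Phi_k\le\Phi_{k-1}+a_k\sigma D$. Hence the error is at most $4LD^2/K^2+\sigma D$.

**Lower bound.** It suffices to obtain each term of (6) separately.

For the first term we use [14, Theorem 2.1.7]. It provides an $L$-smooth convex function on $\mathbb R^{2K+1}$ with the following property. If a method starts at $0$ and stays in the span of the gradients it has seen, its error after $K$ gradients is at least $3L\|x^*\|^2/(32(K+1)^2)$. Rescale so that $\|x^*\|=D/2$, take $F=f$, and let $\mathcal X$ be the centered ball of radius $D/2$. Projection onto this ball is a scalar multiplication, so AMGD satisfies the span condition.

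The second term follows from Lemma 5 in the appendix with $R=D/2$.

For the third term put $R=D/4$. If $\sigma\le LR$, then

$$
b=\min\Big\{\frac\sigma4,\ \frac m{1024K}\sqrt{L\sigma R}\Big\}
$$

satisfies (5). Since $m\ge\tau/3$, Lemma 2 gives the claim. If $\sigma>LR$, the third term is at most $2\sigma D\tau/K$, which is at most twice the second term. ∎

## 4 Convergence analysis: Strong convexity and convex samples

The proofs for this section are in Appendix A.4. We first take $\mu>0$ and write $\kappa=L/\mu$. To isolate the effect of the noise, we state the exact rate for initial errors of at most $\sigma^2/\mu$. The upper bound covers any starting point.

**Theorem 2 (Strongly convex objectives).** Let $0<\mu\le L$, $\sigma>0$ and $2\le\tau\le K$. On the instances satisfying Assumptions 1–3 with $f(x_0)-f^*\le\sigma^2/\mu$, the tuned error of AMGD is

$$
\asymp\ \frac{\sigma^2}\mu\Big(\frac\tau K+\min\Big\{1,\ \frac{\tau^4\kappa^2}{K^4}\Big\}\Big).
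$$

Moreover, if $K\ge t_0:=240\tau\sqrt\kappa$, one regular schedule achieves, from every $x_0\in\mathcal X$,

$$
\mathbb Ef(\bar x_K)-f^*\le2(f(x_0)-f^*)e^{-3K/t_0}+C\frac{\sigma^2}\mu\Big(\frac\tau K+\frac{\tau^4\kappa^2}{K^4}\Big). \tag{7}
$$

The samples in Lemma 2 are nonconvex, although their mean is convex. The next result shows that the separation in Remark 2 requires this.

**Theorem 3 (Convex samples).** Let Assumptions 1–3 hold with $\mu=0$, $\operatorname{diam}\mathcal X\le D$ and $K\ge\tau^2$. Suppose that every $F(\cdot;\xi)$ is convex. Take $\alpha_k=\beta_k=2/(k+1)$ and $\gamma_k=hk$, where $h=\min\{1/(384L\tau^2),\,D/(\tau\sigma K^{3/2})\}$. Then

$$
\mathbb Ef(\bar x_K)-f^*\lesssim\frac{\tau^2LD^2}{K^2}+\frac{\tau\sigma D}{\sqrt K}.
$$

**Remark 4.** With independent samples, Lemma 1 holds with $\tau=1$ and without its last term. The proof of (7) then gives error $O(\sigma^2/(\mu K))$ on the class of Theorem 2 once $K\ge C\sqrt\kappa\log(2\kappa)$. With Markov samples, the statistical rate $\tau\sigma^2/(\mu K)$ takes over only at $K\asymp\tau\kappa^{2/3}$. In contrast, for bounded $\tau$, Theorem 3 recovers the optimal rate for independent samples up to a constant.

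## 5 Conclusion

We determined the worst-case rates of single-sample AMGD over regular schedules, for convex and strongly convex objectives. The logarithmic factor in earlier analyses is unnecessary. The actual cost of Markov sampling includes a polynomial term that couples smoothness with noise, and it persists for rapidly mixing reversible chains. Two questions remain open. Our hard instance has dimension of order $K^2$, and we do not know the rate in fixed dimension. We also do not know the sharp dependence on $\tau$ when the samples are convex.

## References

[1] T. T. Doan, L. M. Nguyen, N. H. Pham, J. Romberg. Convergence rates of accelerated Markov gradient descent with applications in reinforcement learning. arXiv:2002.02873, 2020.

[2] G. Lan. An optimal method for stochastic composite optimization. *Mathematical Programming* 133, 2012.

[3] S. Ghadimi, G. Lan. Optimal stochastic approximation algorithms for strongly convex stochastic composite optimization I. *SIAM Journal on Optimization* 22, 2012.

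[4] J. Duchi, A. Agarwal, M. Johansson, M. Jordan. Ergodic mirror descent. *SIAM Journal on Optimization* 22, 2012.

[5] R. Dorfman, K. Y. Levy. Adapting to mixing time in stochastic optimization with Markovian data. ICML, 2022.

[6] A. Beznosikov, S. Samsonov, M. Sheshukova, A. Gasnikov, A. Naumov, E. Moulines. First order methods with Markovian noise: from acceleration to variational inequalities. arXiv:2305.15938, 2023.

[7] V. Solodkin, A. Veprikov, A. Beznosikov. Methods for optimization problems with Markovian stochasticity and non-Euclidean geometry. arXiv:2408.01848, version of August 2024.

[8] G. Bresler, P. Jain, D. Nagaraj, P. Netrapalli, X. Wu. Least squares regression with Markovian data: fundamental limits and algorithms. arXiv:2006.08916, 2020.

[9] D. Huo, Y. Chen, Q. Xie. Bias and extrapolation in Markovian linear stochastic approximation with constant stepsizes. arXiv:2210.00953, 2022.

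[10] S. Allmeier, N. Gast. Computing the bias of constant-step stochastic approximation with Markovian noise. arXiv:2405.14285, 2024.

[11] K. Banman, L. Peet-Pare, N. Hegde, A. Fyshe, M. White. Resonance in weight space: covariate shift can drive divergence of SGD with momentum. ICLR, 2022.

[12] G. Fort, A. Juditsky, J. Liang. Stochastic mirror descent under dependent observations. arXiv:2610.41251, 2026.

[13] D. Levin, Y. Peres, E. Wilmer. *Markov Chains and Mixing Times*. AMS, 2009.

[14] Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[15] W. B. Wu. Nonlinear system theory: another look at dependence. *PNAS* 102, 2005.

[16] A. Attia, T. Koren. Algorithmic instabilities of accelerated gradient descent. NeurIPS, 2021.

[17] L. D. Landau, E. M. Lifshitz. *Mechanics*, 3rd edition, §30. Pergamon, 1976.

## A Appendix

We begin with the standard one-step inequality of [2, 3]; see also [1, Lemma 2]. We include the proof because we apply it both to $f$ and to individual samples.

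**Lemma 3.** Use the schedule (3), with $L\alpha_k\gamma_k\le1/2$. Let $\varphi$ be $L$-smooth and $\mu$-strongly convex, and define $\Phi_k^\varphi$ like $\Phi_k$, with $\varphi-\varphi(x^*)$ in place of $f-f^*$. Then

$$
\Phi^\varphi_k\le\Phi^\varphi_{k-1}+a_k\langle G(y_k;\xi_k)-\nabla\varphi(y_k),\,x^*-x_k\rangle-\frac{B_k}4\|x_k-\tilde x_{k-1}\|^2.
$$

*Proof.* The choice of $\beta_k$ gives $y_k=(1-\alpha_k)\bar x_{k-1}+\alpha_k\tilde x_{k-1}$. Thus $\bar x_k-y_k=\alpha_k(x_k-\tilde x_{k-1})$. Also $LA_k\alpha_k^2=L\alpha_k\gamma_kB_{k-1}\le B_k/2$. Smoothness and convexity therefore imply

$$
A_k\varphi(\bar x_k)\le A_{k-1}\varphi(\bar x_{k-1})+a_k\big[\varphi(y_k)+\langle\nabla\varphi(y_k),x_k-y_k\rangle\big]+\frac{B_k}4\|x_k-\tilde x_{k-1}\|^2.
$$

The objective defining $x_k$, multiplied by $B_{k-1}$, is $B_k$-strongly convex. Comparing its values at $x_k$ and $x^*$ gives

$$
\begin{aligned}
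a_k\langle G(y_k;\xi_k),x_k-x^*\rangle\le{}&\frac{\mu a_k}2\|x^*-y_k\|^2+\frac{B_{k-1}}2\|x^*-x_{k-1}\|^2-\frac{B_k}2\|x^*-x_k\|^2\\
&-\Big[\frac{\mu a_k}2\|x_k-y_k\|^2+\frac{B_{k-1}}2\|x_k-x_{k-1}\|^2\Big].
\end{aligned}
$$

By convexity of the squared norm, the bracket is at least $\frac{B_k}2\|x_k-\tilde x_{k-1}\|^2$. Add the two displays and use $\varphi(y_k)+\langle\nabla\varphi(y_k),x^*-y_k\rangle+\frac\mu2\|x^*-y_k\|^2\le\varphi(x^*)$. ∎

### A.1 Proof of Lemma 1

For $s\ge0$, let a superscript $(s)$ denote the run of Algorithm 1 that uses $G(\cdot;\xi_j)$ at steps $j\le s$ and $\nabla f$ at steps $j>s$. This run stays in $\mathcal X$ and is determined by $\xi_1,\dots,\xi_s$. In particular, run $(0)$ is deterministic.

**Lemma 4.** Under the hypotheses of Lemma 1, for $1\le s\le j$,

$$
\begin{aligned}
\|x_j^{(s)}-x_j^{(s-1)}\|&\le\sigma\gamma_se^{\omega(j-s)},\\
\|\bar x_j^{(s)}-\bar x_j^{(s-1)}\|&\le(j-s+1)\,\alpha_j\sigma\gamma_se^{\omega(j-s)},\\
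\|y_j^{(s)}-y_j^{(s-1)}\|&\le3(j-s)\,\alpha_j\sigma\gamma_se^{\omega(j-s)}.
\end{aligned}
$$

*Proof.* Let $r_j=\|x_j^{(s)}-x_j^{(s-1)}\|$ and $S_j=\sum_{i=s}^jr_i$. The two runs agree before step $s$ and have the same $y_s$. By (2), $r_s\le\sigma\gamma_s$.

The weight of $x_i$ in $\bar x_j$ is $a_i/A_j\le\alpha_j$. So the two values of $\bar x_j$ differ by at most $\alpha_jS_j$. For $j>s$, since $\beta_j\le\alpha_j$, the two values of $y_j$ differ by at most

$$
\alpha_{j-1}S_{j-1}+\alpha_jr_{j-1}\le3\alpha_jS_{j-1}.
$$

The map $y\mapsto\nabla f(y)-\mu y$ is $L$-Lipschitz. Hence (2) and (4) give

$$
r_j\le r_{j-1}+3L\alpha_j\gamma_jS_{j-1}\le r_{j-1}+\omega^2S_{j-1}.
$$

If the first claim holds up to $j-1$, then

$$
r_j\le\sigma\gamma_se^{\omega(j-1-s)}\Big(1+\frac{\omega^2}{1-e^{-\omega}}\Big)\le\sigma\gamma_se^{\omega(j-s)},
$$

because $(e^\omega-1)(1-e^{-\omega})=2\cosh\omega-2\ge\omega^2$. This proves the first claim by induction. The other two follow from the bounds in terms of $S_j$. ∎

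*Proof of Lemma 1.* Apply Lemma 3 with $\varphi=f$. Young's inequality and $a_k/B_k\le\gamma_k$ give

$$
\Phi_k\le\Phi_{k-1}+a_k\gamma_k\sigma^2+a_k\langle\Delta(y_k;\xi_k),\,x^*-\tilde x_{k-1}\rangle. \tag{8}
$$

Fix $k$ and put $d_k=\mathbb E\|\tilde x_{k-1}-x^*\|$. For $0\le s\le k-1$, define

$$
H_s(\xi)=\langle\Delta(y_k^{(s)};\xi),\,x^*-\tilde x_{k-1}^{(s)}\rangle.
$$

The function $H_s$ is determined by $\xi_1,\dots,\xi_s$ and has $\pi$-mean zero. The inner product in (8) equals

$$
H_{k-1}(\xi_k)=H_0(\xi_k)+\sum_{s=1}^{k-1}(H_s-H_{s-1})(\xi_k). \tag{9}
$$

Write $\ell=k-s$ and $\eta_\ell=\sigma\gamma_ke^{2\omega\ell}$. By (4), $\gamma_s\le e^{\omega\ell}\gamma_k$. The point $\tilde x_{k-1}$ is a convex combination of $x_0,\dots,x_{k-1}$ with deterministic weights. So Lemma 4 yields, for $s\ge1$,

$$
\|\tilde x_{k-1}^{(s)}-\tilde x_{k-1}^{(s-1)}\|\le\eta_\ell,\qquad\|y_k^{(s)}-y_k^{(s-1)}\|\le3\ell\alpha_k\eta_\ell.
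$$

Since $\tilde x_{k-1}^{(k-1)}=\tilde x_{k-1}$, summing the first bound gives $\mathbb E\|\tilde x_{k-1}^{(s)}-x^*\|\le d_k+\ell\eta_\ell$ for all $0\le s\le k-1$.

The map $\Delta(\cdot;\xi)$ is $2L$-Lipschitz and bounded by $\sigma$. Therefore

$$
\mathbb E\|H_s-H_{s-1}\|_\infty\le\sigma\eta_\ell+6L\ell\alpha_k\eta_\ell(d_k+\ell\eta_\ell),\qquad\|H_0\|_\infty\le\sigma(d_k+k\eta_k).
$$

Condition the term of (9) with index $s$ on $\xi_0,\dots,\xi_s$, and apply (1) at lag $\ell$. This gives

$$
\mathbb EH_{k-1}(\xi_k)\le4\cdot2^{-k/\tau}\sigma(d_k+k\eta_k)+4\sum_{\ell\ge1}2^{-\ell/\tau}\big[\sigma\eta_\ell+6L\ell\alpha_k\eta_\ell(d_k+\ell\eta_\ell)\big].
$$

We have $2^{-\ell/\tau}e^{4\omega\ell}\le e^{-\ell/(6\tau)}$. Moreover, $ke^{-k/(6\tau)}\lesssim\tau$ and $\sum_{\ell\ge1}\ell^ie^{-\ell/(6\tau)}\lesssim\tau^{i+1}$ for $i=0,1,2$. Hence

$$
\mathbb EH_{k-1}(\xi_k)\lesssim2^{-k/\tau}\sigma d_k+\tau\gamma_k\sigma^2+\tau^2L\alpha_k\gamma_k\,\sigma d_k+(\tau^2L\alpha_k\gamma_k)\,\tau\gamma_k\sigma^2.
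$$

By (4), the last term is at most the second. Substituting into (8) completes the proof. ∎

### A.2 Proof of Lemma 2

**The chain.** Let $N=4K^2$, and let the vectors $v_i$ be independent and uniform on $\{\pm e_1,\dots,\pm e_N\}\subset\mathbb R^N$. The sliding window $\xi_k=(v_{k-\tau+1},\dots,v_k)$ is a stationary ergodic chain. Its stationary law $\pi$ is uniform, and $P^\tau(\xi,\cdot)=\pi$.

If the entries of $\xi$ are pairwise orthogonal, let $V(\xi)$ be their sum normalized to unit length. Otherwise let $V(\xi)=0$. Then $V(-\xi)=-V(\xi)$. Write $V_k=V(\xi_k)$.

At most $2K$ draws occur in $\xi_1,\dots,\xi_K$. They are pairwise orthogonal with probability at least $1-\binom{2K}2/N\ge1/2$. On this event, $\langle V_j,V_k\rangle=\max\{0,1-|k-j|/\tau\}$. In particular, for $1\le j,k\le K$,

$$
\langle V_j,V_k\rangle\ge0,\qquad\text{and}\qquad\langle V_j,V_k\rangle\ge\tfrac12\quad\text{if }|k-j|\le m. \tag{10}
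$$

For the reversible variant, let the state be a pair of such vectors, and at each step redraw one of the two entries, chosen uniformly. This chain is reversible for the uniform law. After three steps both entries have been redrawn with probability $3/4$, so Assumption 1 holds with $\tau=3$. Consecutive states share an entry, so (10) holds with $m=1$ and probability at least $1/2$. The rest of the proof applies to both chains.

**The functions.** Write $x=(p,q,u)\in\mathbb R\times\mathbb R\times\mathbb R^N$, and set

$$
\mathcal X=[-R,R]^2\times\{\|u\|\le R\},\qquad x_0=0,\qquad\rho=8b/L.
$$

The diameter is $2\sqrt3R\le4R$. Condition (5) gives $\rho\le R/128$, $\mu\le L/2$ and $\mu R\le\sigma/2$. Define

$$
\theta(t)=\begin{cases}0,&t\le0,\\ t^2/8,&0\le t\le2,\\ 1-(4-t)^2/8,&2\le t\le4,\\ 1,&t\ge4,\end{cases}\qquad\psi(t)=\theta(t)-\theta(-t).
$$

Then $0\le\theta'\le1/2$ and $\theta'$ is $\frac14$-Lipschitz. The function $\psi$ is odd and equals $1$ on $[4,\infty)$. Put

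$$
g(p,q)=-bp+b\int_0^{p-q-R/4}\theta(t/\rho)\,dt,\qquad f(x)=g(p,q)+\frac\mu2\|x\|^2,
$$

$$
F(x;\xi)=f(x)-\frac\sigma2\langle u,V(\xi)\rangle+b\rho\,\theta\Big(\frac{p-R/4}\rho\Big)\sin\Big(\frac q\rho\Big)\,\psi\Big(\frac{\langle u,V(\xi)\rangle}\rho\Big). \tag{11}
$$

The difference $F-f$ is odd in $\xi$, so $\mathbb E_\pi F=f$. The function $g$ is convex and $(b/\rho)$-smooth.

The function $\theta(t_1)\sin(t_2)\psi(t_3)$ has a Lipschitz gradient, and its first and second partial derivatives are bounded by $1$ almost everywhere. The linear map $x\mapsto(p,q,\langle u,V(\xi)\rangle)$ has norm at most $1$. So the last term of (11) is $(3b/\rho)$-smooth, and its gradient has norm at most $\sqrt3\,b$.

It follows that $G(\cdot;\xi)$ has Lipschitz constant at most $4b/\rho+\mu\le L$, and that $\|\Delta\|\le\sigma/2+\sqrt3\,b\le\sigma$. Assumptions 1–3 hold.

**Points with small $q$ are suboptimal.** We have $f(0)=0$ and

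$$
-bR\le f^*\le f(R,R,0)=-bR+\mu R^2\le-\tfrac34bR.
$$

For every real $z$, $\int_0^z\theta(t/\rho)\,dt\ge z-4\rho$. If $|q|\le R/4$, this gives $f(x)\ge-b(R/2+4\rho)\ge-\frac{17}{32}bR$, and so $f(x)-f^*\ge bR/5$.

Write $x_k=(p_k,q_k,u_k)$. Since $\bar x_K$ is a convex combination of $x_0,\dots,x_K$, it remains to prove that

$$
|q_k|\le R/4\quad\text{for all }k\le K\text{ whenever (10) holds.} \tag{12}
$$

**Large and small steps.** Fix a regular schedule. Call step $k$ *large* if $\gamma_k>\gamma^\circ:=R/(8bK)$, and *small* otherwise. By unimodality, the large steps form an interval $[k_0,k_1]$, possibly empty.

The projection in (2) acts separately on $p$, $q$ and $u$. The $q$-component of $G(y;\xi)-\mu y$ has absolute value at most $2b$. Thus all small steps together increase $|q_k|$ by at most $2bK\gamma^\circ=R/4$. This proves (12) if there are no large steps. Otherwise it suffices to show that $q_k=0$ for all $k\le k_1$.

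At a point $y=(p,0,u)$, abbreviate $\theta=\theta((p-R/4)/\rho)$ and $\psi=\psi(\langle u,V(\xi)\rangle/\rho)$. Differentiating (11) gives

$$
G(y;\xi)-\mu y=\Big(-b(1-\theta),\ -b\,\theta\,(1-\psi),\ -\frac\sigma2V(\xi)\Big). \tag{13}
$$

We argue by induction. Let $1\le k\le k_1$ and assume $q_0=\dots=q_{k-1}=0$. Each $y_j$ is a convex combination of $x_0,\dots,x_{j-1}$, so (13) applies at $y_1,\dots,y_k$. Write $y_k=(\hat p,0,\hat u)$ and $\hat w=\langle\hat u,V_k\rangle$. By (13), we obtain $q_k=0$ once we show that

$$
\hat p\le R/4\qquad\text{or}\qquad\hat w\ge4\rho. \tag{14}
$$

**Alignment with the current sample.** For $1\le j<k$, equations (2) and (13) give

$$
0\le p_j\le\min\Big\{R,\ b\sum_{i\le j}\gamma_i\Big\},\qquad u_j=\frac{u_{j-1}+\frac\sigma2\gamma_jV_j}{\lambda_j}, \tag{15}
$$

where

$$
\lambda_j=\max\Big\{1+\mu\gamma_j,\ \frac{\|u_{j-1}+\frac\sigma2\gamma_jV_j\|}R\Big\}\le1+\frac{\sigma\gamma_j}{2R}.
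$$

Put $w_j=\langle u_j,V_k\rangle$. By (10), $w_j\ge0$ for all $j<k$. For $\max\{1,k-m\}\le j<k$, (10) also gives

$$
w_j\ge\frac{w_{j-1}+\sigma\gamma_j/4}{1+\sigma\gamma_j/(2R)},\qquad\text{that is,}\qquad\frac R2-w_j\le\frac{R/2-w_{j-1}}{1+\sigma\gamma_j/(2R)}.
$$

Let $\Gamma_j$ be the sum of $\gamma_i$ over $\max\{1,k-m\}\le i\le j$, with an empty sum equal to zero. Iterating, and using $\prod_i(1+c_i)\ge1+\sum_ic_i$ for $c_i\ge0$, we find $R/2-w_j\le(R/2)/(1+\sigma\Gamma_j/(2R))$. Hence

$$
w_j\ge\tfrac14\min\{R,\ \sigma\Gamma_j/2\},\qquad0\le j<k. \tag{16}
$$

**Case 1: $k\le k_0+m$.** Every large step $i\le j$ is counted in $\Gamma_j$. By (15), (16) and $b\le\sigma/2$,

$$
p_j\le R/8+\min\{R,b\Gamma_j\}\le R/8+4w_j,\qquad0\le j<k.
$$

Taking the convex combination that defines $y_k$ gives $\hat p\le R/8+4\hat w$. If $\hat w<4\rho$, then $\hat p\le R/8+16\rho\le R/4$. Thus (14) holds.

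**Case 2: $k>k_0+m$.** The steps $k-m,\dots,k-1$ are all large. Let $\ell=\lceil m/2\rceil$. For $k-\ell\le j<k$ we have $\Gamma_j\ge(m-\ell+1)\gamma^\circ\ge m\gamma^\circ/2$. The total weight of these iterates $x_j$ in $y_k$ is

$$
1-(1-\beta_k)\prod_{i=k-\ell}^{k-1}(1-\alpha_i)\ge1-e^{-\ell/K}\ge\frac m{4K}.
$$

The other iterates contribute nonnegatively to $\hat w$. By (16) and (5),

$$
\hat w\ge\frac m{16K}\min\Big\{R,\frac{\sigma m\gamma^\circ}4\Big\}=\min\Big\{\frac{mR}{16K},\ \frac{\sigma Rm^2}{512\,bK^2}\Big\}\ge\frac{32b}L=4\rho.
$$

Thus (14) holds in this case too.

This completes the induction and proves (12). The error is therefore at least $bR/5$ on an event of probability at least $1/2$. ∎

### A.3 The statistical lower bound

The following two-point bound is of a standard type [4, 6]. We prove it for our class of instances.

**Lemma 5.** Let $2\le\tau\le K$ and $\delta=\frac15\sqrt{\tau/K}$, and let $R>0$ satisfy $\mu R\le\sigma\delta/2$. For every schedule there is an instance satisfying Assumptions 1–3, with $\mathcal X=[-R,R]$ and $f(x_0)-f^*\le\sigma\delta R/2$, on which $\mathbb Ef(\bar x_K)-f^*\ge\sigma\delta R/16$.

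*Proof.* Take $x_0=0$, $\xi\in\{-1,1\}$ and $F(x;\xi)=\frac\mu2x^2-\frac\sigma2\xi x$. Let $\pi_\pm$ have mean $\pm\delta$. Consider the two stationary chains that redraw the state from $\pi_\pm$ with probability $2/\tau$ and otherwise keep it. Since $(1-2/\tau)^\tau\le1/4$, both instances satisfy the assumptions.

By the chain rule and convexity, the relative entropy between the two laws of $(\xi_0,\dots,\xi_K)$ is at most

$$
\Big(1+\frac{2K}\tau\Big)\mathrm{KL}(\pi_+\|\pi_-)\le\frac{3K}\tau\cdot4\delta^2<\frac12.
$$

By Pinsker's inequality, their total variation distance is at most $1/2$. The output is the same function of the path in both instances. So for one choice of sign, $\mathbb P_\pm(\pm\bar x_K\le0)\ge1/4$.

The objective is $f_\pm(x)=\frac\mu2x^2\mp\frac{\sigma\delta}2x$. On the event above, $f_\pm(\bar x_K)\ge0$, whereas $-\sigma\delta R/2\le f_\pm^*\le-\sigma\delta R/4$. ∎

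### A.4 Proofs of Section 4

#### A.4.1 Proof of Theorem 2

**Upper bound.** If $K<t_0$, the choice $\gamma_k=0$ has error at most $\sigma^2/\mu$, which is of the claimed order. It remains to prove (7). Let $K\ge t_0$ and set

$$
t_k=t_0+\max\{0,k-\lceil K/2\rceil\},\qquad\alpha_k=\frac{12}{t_k},\qquad\gamma_k=\frac{12}{\mu(t_k-12)},
$$

with $\beta_k$ as in (3). This schedule is regular. It has the form (3) with $A_0=1$, $A_k=A_{k-1}/(1-\alpha_k)$ and $B_k=\mu A_k$. The weights increase, because $a_{k+1}/a_k=t_k/(t_{k+1}-12)\ge1$.

Condition (4) holds: we have $\gamma_k\le2\alpha_k/\mu$ and $\alpha_{k-1}\le2\alpha_k$, and

$$
L\alpha_k\gamma_k\le\frac{288\kappa}{t_k^2}=\frac1{200\tau^2}\Big(\frac{t_0}{t_k}\Big)^2,\qquad\frac{\gamma_{k-1}}{\gamma_k}\le1+\frac1{t_0-12}\le e^\omega.
$$

Put $\epsilon_k=\mathbb E\Phi_k/A_k$. Strong convexity gives $\frac\mu2\|x-x^*\|^2\le f(x)-f^*$ on $\mathcal X$, so $\epsilon_0\le2(f(x_0)-f^*)$. Since $\tilde x_{k-1}$ is a convex combination of $\bar x_{k-1}$ and $x_{k-1}$, it also gives $\mathbb E\|\tilde x_{k-1}-x^*\|\le\sqrt{2\epsilon_{k-1}/\mu}$.

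Divide the inequality of Lemma 1 by $A_k$, and use $z\sqrt{2\epsilon/\mu}\le\epsilon/2+z^2/\mu$. With $M=C\sigma^2/\mu$ for a suitable $C$, we obtain

$$
\epsilon_k\le\Big(1-\frac6{t_k}\Big)\epsilon_{k-1}+\frac M{t_k}\big(\phi_k+4^{-k/\tau}\big),\qquad\phi_k:=\frac\tau{t_k}+\Big(\frac{t_0}{t_k}\Big)^4.
$$

We have $\phi_{k-1}\le(1-1/t_k)^{-4}\phi_k$ and $1-6/t_k\le(1-1/t_k)^6$. Hence $(1-6/t_k)\phi_{k-1}+\phi_k/t_k\le\phi_k$. With $Q_k=\prod_{i=1}^k(1-6/t_i)$, induction gives

$$
\epsilon_K\le M\phi_K+Q_K\Big(\epsilon_0+M\sum_{i=1}^K\frac{4^{-i/\tau}}{t_iQ_i}\Big).
$$

Since $Q_i^{-1}\le e^{12i/t_0}\le e^{i/(20\tau)}$, the sum is $\lesssim\tau/t_0\le1$. Finally, $t_K\ge K/2$ and $Q_K\le e^{-3K/t_0}\lesssim(t_0/K)^4$. This proves (7).

**Lower bound.** Lemma 5 with $R=\sigma\delta/(2\mu)$ gives error $\gtrsim\tau\sigma^2/(\mu K)$, with initial error at most $\sigma^2/\mu$.

Let $m=\lfloor\tau/2\rfloor$. If $\kappa<4096K/m$, then $\tau^4\kappa^2/K^4\lesssim\tau^2/K^2\le\tau/K$, and we are done. Otherwise take

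$$
b=\sigma\min\Big\{\frac14,\ \frac{\kappa m^2}{2^{22}K^2}\Big\},\qquad R=\frac b{4\mu}.
$$

Condition (5) holds, because

$$
\frac{mLR}{1024K}=\frac{\kappa m}{4096K}\,b\ge b,\qquad\frac{m^2L\sigma R}{2^{20}K^2}=\frac{\sigma\kappa m^2}{2^{22}K^2}\,b\ge b^2.
$$

Lemma 2 provides an instance with initial error at most $bR\le\sigma^2/\mu$ and expected final error at least

$$
\frac{b^2}{40\mu}\gtrsim\frac{\sigma^2}\mu\min\Big\{1,\frac{\tau^4\kappa^2}{K^4}\Big\}.\qquad∎
$$

#### A.4.2 Proof of Theorem 3

As in the proof of Theorem 1, the schedule has the form (3) with $a_k=k$, and it satisfies (4). Define

$$
n(x;\xi)=F(x;\xi)-F(x^*;\xi)-(f(x)-f^*).
$$

This function has $\pi$-mean zero. On $\mathcal X$ it is $\sigma$-Lipschitz and bounded by $\sigma D$.

Since the samples are convex, we may apply Lemma 3 with $\varphi=F(\cdot;\xi_k)$. The inner product there vanishes, and we get

$$
\Phi_k\le\Phi_{k-1}+A_{k-1}\,n(\bar x_{k-1};\xi_k)-A_k\,n(\bar x_k;\xi_k). \tag{17}
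$$

For $j\in\{k-1,k\}$, use the runs of Appendix A.1 to write

$$
n(\bar x_j;\xi_k)=n(\bar x_j^{(0)};\xi_k)+\sum_{s=1}^j\big[n(\bar x_j^{(s)};\xi_k)-n(\bar x_j^{(s-1)};\xi_k)\big].
$$

Put $\ell=k-s$. Since $\alpha_j\gamma_s\le2h$, Lemma 4 bounds the function $n(\bar x_j^{(s)};\cdot)-n(\bar x_j^{(s-1)};\cdot)$ uniformly by $2h\sigma^2(\ell+1)e^{\omega\ell}$. This function has $\pi$-mean zero and is determined by $\xi_1,\dots,\xi_s$. By (1),

$$
|\mathbb E\,n(\bar x_j;\xi_k)|\le4\sigma D\,2^{-k/\tau}+8h\sigma^2\sum_{\ell\ge0}(\ell+1)e^{\omega\ell}2^{-\ell/\tau}\lesssim\sigma D\,2^{-k/\tau}+h\tau^2\sigma^2.
$$

Sum (17) over $k$, using $A_k\le k^2$ and $\sum_kk^22^{-k/\tau}\lesssim\tau^3$. After division by $A_K$,

$$
\mathbb Ef(\bar x_K)-f^*\lesssim\frac{D^2}{hK^2}+h\tau^2\sigma^2K+\frac{\tau^3\sigma D}{K^2}.
$$

Since $K\ge\tau^2$, the last term is at most $\tau\sigma D/K$. The stated choice of $h$ gives the result. ∎
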